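# A short proof that the pseudo-Gibbs sampler converges for positive discrete conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract** A Gibbs sampler can be run with full conditionals that belong to no joint distribution. For finitely many variables with finitely many values and strictly positive conditionals, Kuo and Wang (2019) showed that every systematic scan converges, and that its Kullback–Leibler divergence from the limit falls strictly with each sweep until the limit is reached. We give a short, self-contained proof under the same assumptions. The model conditionals cancel from the ratio of two runs of the sampler, and this forces every sweep to bring two distinct positive runs closer. Comparing a run with itself one sweep later then yields the stationary distribution and the convergence together. No transition matrix, ergodic theorem or log-sum inequality is needed. The shared marginals and the parameter count of Kuo and Wang follow in a few lines.

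**Keywords** Conditional replacement · Incompatible conditionals · Kullback–Leibler divergence · Likelihood ratio · Scan order · Stationary distribution

## 1 Introduction

It is often easier to model each variable given the others than to model all of them at once. Dependency networks (Heckerman et al. 2000) and fully conditional specification in multiple imputation (van Buuren et al. 2006) are built in this way. The fitted conditionals are usually incompatible, and a Gibbs sampler that uses them is called a pseudo-Gibbs sampler (PGS). For positive conditionals on a finite product space, the main theorem of Kuo and Wang (2019, Theorem 3) states that a systematic PGS converges at each position of its scan, with strictly decreasing Kullback–Leibler divergence. The geometry of the sampler was also developed by Takabatake and Akaho (2026), who assume ergodicity.

The proofs known to us pass through the transition matrix of a sweep. Kuo and Wang write out the case of two variables. They take the stationary distribution from Markov chain theory and express the loss of divergence through two auxiliary distributions on pairs of states. A further argument is needed to see that the decreasing divergence tends to zero. The shortest complete route from standard results is to check that the matrix is positive, prove the ergodic theorem by the contraction of Markov or Doeblin (see Biswas 2022), and then prove a strict data-processing inequality by the log-sum inequality. Rényi (1961) and Csiszár (1963) proved ergodicity itself by means of divergences, starting from a stationary distribution. Yu (2008) gave an information-theoretic proof for two compatible conditionals on general spaces, in which iterates are compared with one another.

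This article obtains the whole theorem from one cancellation. When two distributions receive the same conditional for $x_j$, their ratio no longer depends on $x_j$. Either the ratio is the same as before, or their divergence has dropped (Lemma 1). A ratio that survives a full sweep depends on no variable, so it is constant (Lemma 2). Existence, uniqueness, convergence and strict decrease all follow from this (Theorem 1). These three proofs are the entire argument, and they use only $\log t\le t-1$ and the Bolzano–Weierstrass theorem. We then recover the shared marginals (Corollary 1) and the balance of parameters (Theorem 2), and allow structural zeros on a connected support (Proposition 1).

The ingredients have precedents. Lemma 1 is a form of the chain rule, and it is classical that two runs of a Markov chain do not separate in divergence (Cover and Thomas 2006, Sects. 2.5 and 4.4). Showing that a cycle without loss is stationary at each step is a familiar device for cyclic projections, as in Csiszár (1975). The limit-point argument in Theorem 1 is that of Edelstein (1962), with a divergence in place of a metric. Our contribution is to apply these ideas to the ratio of two PGS runs, where neither compatibility nor a known target is required.

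## 2 The two-dimensional conditional replacement

All the computation takes place in two dimensions. Let $x=(x_1,x_2)$ range over a finite product set. For positive pdfs $g$ and $h$, put

$$
I(g;h)=\sum_x g(x)\log\frac{g(x)}{h(x)}.
$$

Since $\log t\le t-1$, with equality only at $t=1$, we have $I(g;h)\ge\sum_x\{g(x)-h(x)\}=0$, with equality only when $g=h$.

Let $f_{1|2}$ be a positive conditional pdf, and let $g_2$ denote the $x_2$-marginal of $g$. Redrawing $x_1$ from $f_{1|2}$ turns $g$ into

$$
gT_1=f_{1|2}\,g_2 ,
$$

which has the same $x_2$-marginal as $g$.

**Lemma 1** *For positive pdfs $g$ and $h$, the ratio $gT_1/hT_1$ does not depend on $x_1$. Moreover, $I(gT_1;hT_1)\le I(g;h)$, with equality only if this ratio equals $g/h$.*

*Proof* The factor $f_{1|2}$ cancels, so the ratio is $r=g_2/h_2$. As $r$ is a function of $x_2$ alone, $I(gT_1;hT_1)=\sum_x g\log r$ and $\sum_x hr=1$. Thus $hr$ is a pdf, and

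$$
I(g;h)-I(gT_1;hT_1)=\sum_x g\log\frac{g}{hr}=I(g;hr). \tag{1}
$$

This is positive unless $g/h=r$. □

If $h$ already has the conditional $f_{1|2}$, then $hT_1=h$ and $hr=gT_1$. In that case (1) is the Pythagorean equality by which Kuo and Wang identify $gT_1$ as a projection. What matters here is that $h$ is arbitrary, so the lemma can be used before any stationary distribution is known.

## 3 The $d$-dimensional pseudo-Gibbs sampler

Let $x=(x_1,\ldots,x_d)$ range over $\Omega=\Omega_1\times\cdots\times\Omega_d$, where $\Omega_j$ has $n_j<\infty$ elements. Write $x_{-j}$ for the variables other than $x_j$, and $g_{-j}$ for their marginal pdf under $g$. A *model* consists of strictly positive conditional pdfs $f_{j|-j}$, $1\le j\le d$, compatible or not. Redrawing $x_j$ turns $g$ into

$$
gT_j=f_{j|-j}\,g_{-j}.
$$

Lemma 1 applies to $T_j$ with $(x_j,x_{-j})$ in the role of $(x_1,x_2)$.

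A *scan order* is a permutation $u=(i_1,\ldots,i_d)$ of $(1,\ldots,d)$. Its *sweep* is $S_u=T_{i_1}\cdots T_{i_d}$, applied from left to right, and its circular shift is $\sigma(u)=(i_2,\ldots,i_d,i_1)$. From an initial pdf $g^{[0]}$, the PGS with scan order $u$ produces $g^{[dk+j]}=g^{[dk+j-1]}T_{i_j}$ for $k\ge0$ and $1\le j\le d$. Hence

$$
g^{[dk+j]}=g^{[j]}\bigl(S_{\sigma^j(u)}\bigr)^k. \tag{2}
$$

**Lemma 2** *If $g\ne h$ are positive pdfs, then $I(gS_u;hS_u)<I(g;h)$ for every scan order $u$.*

*Proof* By Lemma 1, no step of the sweep increases the divergence. If no step decreases it, then no step changes the ratio, which therefore equals $g/h$ throughout. But the ratio just after $T_j$ does not depend on $x_j$, and every $j$ occurs. So $g/h$ is constant, and $g=h$. □

The next result contains Theorems 1 and 3 of Kuo and Wang (2019).

**Theorem 1** *For every scan order $v$, exactly one pdf $\pi^v$ satisfies $\pi^vS_v=\pi^v$, and it is positive. For a PGS with scan order $u$ and positive initial pdf, and for $1\le j\le d$ and $k\ge0$,*

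$$
I\bigl(\pi^{\sigma^j(u)};g^{[dk+j]}\bigr)>I\bigl(\pi^{\sigma^j(u)};g^{[d(k+1)+j]}\bigr)
$$

*unless $g^{[dk+j]}=g^{[d(k+1)+j]}=\pi^{\sigma^j(u)}$. As $k\to\infty$, these divergences tend to $0$ and $g^{[dk+j]}\to\pi^{\sigma^j(u)}$.*

*Proof* Write $S=S_v$, and let $\delta>0$ be the smallest value of the model conditionals. A sweep ends at $y$ when each of its $d$ draws gives the corresponding coordinate of $y$, so

$$
gS(y)\ge\delta^d\quad\text{for every pdf } g \text{ and every } y\in\Omega. \tag{3}
$$

Fix a positive pdf $g$. By Lemma 2, the nonnegative numbers $I(gS^k;gS^{k+1})$ are nonincreasing, with limit $c$, say. Let $p$ be any limit point of the bounded sequence $gS^k$. It is a positive pdf by (3), so continuity gives

$$
I(p;pS)=c=I(pS;pS^2).
$$

By Lemma 2, $p=pS$. There is at most one stationary pdf, since two distinct ones would be positive by (3) and would contradict Lemma 2. Hence $gS^k$ has a single limit point $\pi^v$, independent of $g$, and converges to it.

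Finally, $I(\pi^v;gS^k)\to0$ by continuity, and Lemma 2 applied to $\pi^v$ and $gS^k$ shows that the decrease is strict unless $gS^k=\pi^v$. In view of (2), take $v=\sigma^j(u)$ and $g=g^{[j]}$. □

The initial pdf may also have zeros. An iterate with a zero has infinite divergence from the limit, and by (3) it is positive one sweep later.

The relations among the limits (Kuo and Wang 2019, Theorems 4 and 5) can now be read from a single run.

**Corollary 1** *Let $u=(i_1,\ldots,i_d)$ be a scan order.*

1. *For $1\le j\le d$, we have $\pi^{\sigma^{j-1}(u)}T_{i_j}=\pi^{\sigma^j(u)}$. In particular, $\pi^{\sigma^j(u)}$ has the conditional $f_{i_j|-i_j}$ and is fixed by $T_{i_j}$.*
2. *For $1\le j<l\le d$ and $a=\{i_{j+1},\ldots,i_l\}$, the pdfs $\pi^{\sigma^j(u)}$ and $\pi^{\sigma^l(u)}$ have the same $x_a$-marginal and the same $x_{-a}$-marginal. In particular, all their one-dimensional marginals agree.*

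*Proof* For the first part, let $k\to\infty$ in $g^{[dk+j-1]}T_{i_j}=g^{[dk+j]}$. For the second, the variables $x_{-a}$ are not redrawn between times $dk+j$ and $dk+l$, and the variables $x_a$ are not redrawn between times $dk+l$ and $d(k+1)+j$. Let $k\to\infty$ again. □

Uniqueness also gives the balance of parameters (Kuo and Wang 2019, Theorem 6) without any counting of constraints. Call a family $(q^u)$ of positive pdfs, indexed by the scan orders, *linked* if

- (a) $q^u$ and $q^v$ have the same $(x_i|x_{-i})$-conditional whenever $u$ and $v$ both end in $i$, and
- (b) $q^u$ and $q^{\sigma(u)}$ have the same $x_{-i_1}$-marginal for every $u=(i_1,\ldots,i_d)$.

**Theorem 2** *The map that sends a model to its family $(\pi^u)$ is a homeomorphism from the set of models onto the set of linked families. Both sets therefore have $\sum_j(n_j-1)\prod_{i\ne j}n_i$ free parameters.*

*Proof* By Corollary 1, $(\pi^u)$ is linked, and the model is recovered from it continuously by taking conditionals. Conversely, given a linked family, define a model by (a). Then (a) and (b) give $q^{\sigma(u)}=q^uT_{i_1}$. Applying this $d$ times gives $q^u=q^uS_u$, so $q^u=\pi^u$.

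If a sequence of models converges to a model, every limit point of their pdfs $\pi^u$ is stationary for the limiting model. Uniqueness thus shows that $\pi^u$ depends continuously on the model. The stated number is the dimension of the set of models. □

The correspondence restricts to any class of models, including the maximally incompatible ones treated by Kuo and Wang.

The proof of Theorem 1 also tolerates structural zeros. Call a nonempty subset $\Omega'$ of $\Omega$ *connected* if any two of its points are joined by a path in $\Omega'$ that changes one coordinate at a time.

**Proposition 1** *Let $\Omega'$ be connected. Suppose that, for every $j$ and every $x_{-j}$ occurring in $\Omega'$, we have $f_{j|-j}(x_j|x_{-j})>0$ exactly when $x\in\Omega'$. Then Theorem 1 holds for pdfs on $\Omega'$, with "positive" meaning positive on $\Omega'$.*

*Proof* Lemma 1 is unchanged, with sums taken over $\Omega'$. In Lemma 2, the ratio is constant along every path, and hence constant on $\Omega'$.

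Let $\delta$ be the smallest value of the conditionals on $\Omega'$. With probability at least $\delta^d$, a sweep makes any prescribed one-coordinate move within $\Omega'$, and the same bound holds for staying in place. So $gS^N\ge\delta^{dN}$ on $\Omega'$ for every pdf $g$, where $N=|\Omega'|$. This makes limit points and stationary pdfs positive, which was the only use of (3). □

*Example 1* Take $\Omega'=\{(1,1),(1,2),(2,2),(2,3),(3,3)\}$ and $u=(1,2)$. A sweep from $(1,1)$ ends with $x_1=1$, whereas a sweep from $(3,3)$ ends with $x_1\ge2$. Two rows of the transition matrix have disjoint supports, so Doeblin's minorization fails for a single sweep. Proposition 1 nevertheless gives a strict decrease at every sweep, from any positive initial pdf, until the limit is reached.

## 4 Conclusions

For positive conditionals on a finite product space, the convergence theorem of Kuo and Wang reduces to the fact that a sweep cannot preserve a nonconstant likelihood ratio. Incompatibility plays no part, because the model conditionals cancel from that ratio.

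Compared with the matrix proofs, two pieces of work disappear. The data-processing inequality over pairs of states is replaced by the cancellation in Lemma 1. The separate construction of a stationary distribution, and the separate proof of ergodicity, are replaced by applying Lemma 2 to consecutive sweeps. The positivity bound (3) remains, but it serves only to keep limit points away from the boundary.

The argument gives no explicit rate. When one is wanted, Doeblin's splitting of the transition matrix, combined with joint convexity and the data-processing inequality, gives geometric decay of the divergence for positive models (see Raginsky 2016). Finiteness of the state space is also used in an essential way, to obtain limit points, and we make no claim for continuous variables.
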